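# How Much Can a Neural Choice Model Gain over Logit?

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural choice models take the offered assortment as an input in order to capture substitution patterns that the multinomial logit (MNL) cannot. Yet in the simulations of Wang, Cai, Li and Talluri (2023), a well-trained MNL stays within 0.34 nats of the true model's cross-entropy. We ask how large this gap can be, assuming only regularity: adding a product never raises the choice probability of another. If assortments follow a strongly log-concave distribution, the gap is below one nat, whatever the number of products. This covers uniform assortments of a fixed size, independent availability, and random bases of any matroid. The constant is sharp, and a one-layer network can gain all of it. When the assortment size is itself uniform, the sharp constant is 1.0462…. For nested assortments the gap can grow logarithmically in the number of products. We also determine how fast larger networks close the gap. With $n$ products and uniform assortments of a large fixed size, a budget of $n^\alpha$ bits or samples leaves a worst-case excess loss of order $1/\alpha$.

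## 1 Introduction

How much of a customer's choice is explained by the other products on display? If a firm replaces its logit model by a neural network, what is the most it can hope to gain? The failures of the MNL are usually shown on two or three carefully chosen assortments. Such examples do not say how much the failure costs on average over a large catalog.

The experiments of Wang et al. (2023) make the question concrete. They fit their Gated-Assort-Net (GAsN) to Markov chain, rank-based and mixed-logit customers facing random assortments. In their Table 4, uniform guessing loses up to 3.06 nats against the true model. An MNL trained on 100,000 samples never loses more than 0.34. Their generalization bound does not explain this, since it leaves the approximation error as an unevaluated term. We show that a bounded gap is forced by regularity together with the randomness of the assortments.

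There are two difficulties. First, a regular model need not be a mixture of rankings, so we cannot argue one customer type at a time. Second, constraints on the assortment make the availabilities of different products dependent. We handle both through a conservation law: when a product is withdrawn, the others gain in total exactly the share that it had.

The paper makes four contributions.

1. We prove that every regular model is within one nat of an MNL under every strongly log-concave assortment distribution (Theorem 1). The MNL weights are sales divided by offers. This bounds the approximation term of Wang et al. and gives a finite-sample guarantee (Corollary 1).
2. We construct Markov chain choice models on which a one-layer GAsN gains arbitrarily close to one nat (Theorem 2).
3. We find the exact worst-case gain, 1.0462… nats, for the sampling scheme that Wang et al. describe: a uniform size followed by a uniform subset (Theorem 3).
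4. For uniform assortments of a fixed size, we show that Theorem 1 is the first step of a hierarchy. Five-layer networks with $O(n^r)$ parameters come within $1/r$ nats of every regular model. No method with substantially fewer than $n^{r+1}$ bits or samples improves on this by more than an absolute constant factor (Theorem 4).

One nat is a factor of $e$ in the geometric mean of the likelihood, so the possible gain is not negligible. However, it does not grow with the catalog, the assortment size or the number of customer types.

## 2 Literature Review

We review work on the capacity of choice models, and then the tools that we borrow.

### 2.1 Capacity of Choice Models

Networks that read the assortment vector were proposed by Cai et al. (2022) and Wang et al. (2023). Their one-layer version is close to the context-dependent logit of Seshadri et al. (2019). Aouad and Désir (2022) represent random utility models by networks, and Zhang et al. (2026) control the order of context effects through depth. Xiao and Jia (2026) prove universality and depth separation results for circuits of logit units. These works establish what richer models can express. We bound what that expressiveness is worth.

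On the approximation side, Blanchet et al. (2016) approximate choice models by Markov chains. Chierichetti et al. (2021) compress random utility models to few rankings, and Song et al. (2024) use few Fourier coefficients. Berbeglia and Joret (2020) obtain revenue guarantees from regularity alone. We know of no earlier bound on the cross-entropy gap of the MNL that holds for all random utility models and is independent of the assortment size.

### 2.2 Entropy Methods

**Best-of-$k$ selection.** The closest earlier calculation comes from language models. The best of $k$ independent draws has divergence at most $\log k-(k-1)/k$ from the base distribution, with equality in the atomless case (see Beirami et al. 2025). The term $(k-1)/k$ is the quantity bounded in Theorem 1, for a single ranking and independent draws. Convexity extends that calculation to mixtures of rankings. It does not reach other regular models or dependent assortments.

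**Entropy contraction.** We use the contraction theorem of Cryan et al. (2021) for strongly log-concave distributions. Pairing it with a conservation law is in the spirit of the entropy method for self-bounding functions (Boucheron et al. 2013).

**Hypergraph regularity.** Lemma 4 is an entropy form of the hypergraph regularity lemma, following ideas of Tao (2006) and Elek and Szegedy (2012). Lemma 5 is a known form of Shearer's inequality (see Caputo et al. 2015). We prove both for completeness. Learning curves governed by integer powers of the dimension also occur in kernel regression (Ghorbani et al. 2021).

## 3 Problem Setup

Let $\mathcal N=\{1,\dots,n\}$ be the alternatives, one of which may be the no-purchase option. A choice model $P$ assigns a distribution $P(\cdot|S)$ on $S$ to each nonempty $S\subseteq\mathcal N$. A *design* $\mu$ is a distribution on nonempty assortments. A transaction is a pair $(S,I)$ with $S\sim\mu$ and $I\sim P(\cdot|S)$. Logarithms are natural.

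The excess cross-entropy of a fitted model $Q$ is
$$\mathcal E(Q)=\mathbb E\log\frac{P(I|S)}{Q(I|S)}=\mathbb E\,\mathrm{KL}\big(P(\cdot|S)\,\|\,Q(\cdot|S)\big).$$

### 3.1 Choice Models

**Regular models.** $P$ is regular if $P(i|S)\le P(i|T)$ whenever $i\in T\subseteq S$. Every random utility model is regular, including the mixed-logit, rank-based and Markov chain models.

**Multinomial logit.** For weights $w$, let $Q_w(i|S)=w_i/w(S)$, where $w(S)=\sum_{j\in S}w_j$. The *logit gap* is
$$\Gamma(P,\mu)=\inf_w\mathcal E(Q_w).$$
Since $\mathcal E\ge0$, no predictor improves on the best MNL by more than $\Gamma$.

**Gated-Assort-Net.** Starting from the indicator vector $z_0$ of $S$, the network computes $z_l=(W_lz_{l-1}+b_l)^+$ for $l=1,\dots,L$. It predicts $Q(i|S)\propto\exp(z_{L,i})$ on $S$. Hidden layers may have any width.

### 3.2 Assortment Designs

A distribution on $k$-element sets is *strongly log-concave* if its generating polynomial $\sum_S\mu(S)\prod_{i\in S}x_i$ and all its nonzero iterated partial derivatives are log-concave at the all-ones vector.

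**Definition 1.** A design is *log-concave of rank $k$* if $S=\tilde S\cap\mathcal N$, where $\tilde S$ is a strongly log-concave random $k$-subset of a finite set containing $\mathcal N$.

The bases of any matroid, weighted by $\prod_{i\in S}\lambda_i$ with $\lambda_i>0$, are strongly log-concave (Anari et al. 2019, Brändén and Huh 2020). So the definition includes:

- uniform $k$-subsets, with or without category quotas, and with or without a permanent no-purchase option;
- independent availability with arbitrary probabilities and a permanent no-purchase option (pair each product with a dummy that takes its place when it is absent).

## 4 The Gain over Logit

### 4.1 Theoretical Analysis for Log-Concave Designs

Discard products that are never offered, and put
$$p_i=\mathbb P(i\in S),\qquad \pi_i=\mathbb P(I=i),\qquad w_i=\pi_i/p_i .$$
Thus $w_i$ is the rate at which $i$ sells when offered. We also define
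$$c_k=(k-1)\log\frac{k}{k-1}<1,\qquad \Delta=\mathbb E\sum_{j\in S\setminus\{I\}}\log\frac{P(I|S)}{P(I|S\setminus\{j\})}.$$
The number $\Delta$ measures how much the chosen product is helped by the presence of its rivals. Regularity gives $\Delta\le0$.

**Theorem 1.** *For every choice model and every log-concave design of rank $k\ge2$,*
$$\Gamma(P,\mu)\le\mathcal E(Q_w)\le\mathbb E\log\frac{P(I|S)}{w_I}\le c_k+\Delta .$$
*In particular, $\Gamma(P,\mu)<1$ for every regular model.*

The theorem also works in reverse. If a network beats the best MNL by $1+x$ nats under such a design, with $x\ge0$, then $\Delta>x$. No random utility model can then have generated the data. The proof is in Appendix A.

The same weights give guarantees for a bounded network and for a finite sample.

**Corollary 1.** *Let $P$ be regular and let $\mu$ be log-concave of rank $k\ge2$.*

*(a) For any depth and widths, some GAsN with zero weight matrices and biases in $[0,\bar b]$ has excess loss at most $c_k+\log(1+ke^{-\bar b})$.*

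*(b) In $m$ independent transactions, suppose $i$ is offered $m_i$ times and sold $n_i$ times. The weights $\hat w_i=(n_i+1)/(m_i+1)$ satisfy*
$$\mathbb E\,\mathcal E(Q_{\hat w})\le c_k+\log\Big(1+\frac n{m+1}\Big).$$

*Proof.* For any positive weights $v$, Theorem 1 and Jensen's inequality give
$$\mathcal E(Q_v)\le c_k+\sum_i\pi_i\log\frac{w_i}{v_i}+\log\sum_ip_iv_i. \tag{1}$$
For (a), take the last biases to be $\bar b+\log v_i$ with $v_i=\max\{w_i,e^{-\bar b}\}$. Then use $\sum_i p_iw_i=1$ and $\sum_i p_i\le k$.

For (b), recall that $\mathbb E[1/(B+1)]\le1/((N+1)q)$ for $B\sim\mathrm{Bin}(N,q)$. We have $m_i\sim\mathrm{Bin}(m,p_i)$ and $n_i\mid m_i\sim\mathrm{Bin}(m_i,w_i)$. Hence $\mathbb E[w_i/\hat w_i]\le1$ and $\mathbb E\hat w_i\le w_i+1/((m+1)p_i)$. Take expectations in (1) and apply Jensen's inequality again. ∎

Part (a) bounds the approximation term in Corollary 1 of Wang et al. (2023). By part (b), no network beats the counting rule by $1+n/m$ nats in expectation, even if the network has unlimited data.

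### 4.2 One Layer Attains the Bound

Call a design *exchangeable* if $S$ is uniform given its size.

**Theorem 2.** *Let $\mu_n$ be exchangeable designs under which $|S|/n$ converges in distribution to a random variable $p\in(0,1]$ with $\mathbb E\log(1/p)<\infty$. Put $\tau_t=\mathbb E[p(1-p)^{t-1}]$. For every $\epsilon>0$ and infinitely many $n$, there is a Markov chain choice model $P$ with*
$$\Gamma(P,\mu_n)\ge\sum_{t\ge1}\tau_t\log\frac1{\tau_t}+\mathbb E\log p-\epsilon,$$
*on which one-layer GAsNs have arbitrarily small excess loss.*

For uniform subsets of size $\lfloor pn\rfloor$, the bound is $\frac{1-p}{p}\log\frac1{1-p}-\epsilon$. The first term tends to $1$ as $p\to0$. So over regular models and log-concave designs, the supremum of the gain of a GAsN over the MNL is exactly one nat.

In the extremal model, products form many lines. A customer picks a line at random and buys its best available product. Appendix B gives the proof.

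### 4.3 Assortments of Uniform Size

Wang et al. draw the size uniformly from $\{1,\dots,n\}$ and then draw a uniform subset. Theorem 1 does not cover this design, but its constant can also be found exactly. Let
$$\Lambda=\sum_{t\ge1}\frac{\log(t(t+1))}{t(t+1)}-1=1.0462\ldots$$

**Theorem 3.** *(a) Under the uniform-size design, $\Gamma(P,\mu)\le\Lambda$ for every $n$ and every regular $P$. One-layer GAsNs achieve gains arbitrarily close to $\Lambda$ on Markov chain choice models.*

*(b) If the number of products offered is uniform on $\{0,\dots,n\}$ and a no-purchase option is added to every assortment, then $\Gamma(P,\mu)<3/2$ for every regular $P$.*

Both upper bounds use the market shares as MNL weights. The proof, in Appendix C, shows that under the design in (a) no regular model reveals more information about the assortment than a single ranking does.

## 5 Closing the Gap with Larger Networks

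An MNL has $n$ parameters and comes within one nat. We now ask what $n^2$ or $n^3$ parameters can guarantee.

**Theorem 4.** *Fix integers $r\ge1$ and $k\ge8r$, and a real $\alpha\in(r,r+1)$. Let $S$ be a uniform $k$-subset. The following hold for all large $n$.*

*(a) There is a family of $\exp(O(n^r))$ GAsNs, each with at most five layers and $O(n^r)$ nonzero parameters, with the following property. For every regular $P$, maximum likelihood over the family from $\lfloor n^\alpha\rfloor$ transactions has expected excess loss below $1/r$.*

*(b) Suppose $\hat Q$ is computed from at most $n^\alpha$ transactions, or is selected with full knowledge of $P$ from a fixed family of at most $2^{n^\alpha}$ choice models. Then $\mathbb E\,\mathcal E(\hat Q)\ge1/(4000r)$ for some regular $P$.*

The worst-case loss is therefore of order $\log n/\log(\text{budget})$, whether the budget counts bits or samples. Part (b) applies to every architecture.

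The reason for the rate is as follows. With $O(n^r)$ parameters one can store all effects that involve at most $r$ products. Each remaining effect involves at least $r$ rivals of the chosen product. It is then counted at least $r$ times in the conservation law, whose total is one nat.

The constants in (a) come from a regularity lemma and grow extremely fast with $k$, so this is a statement about rates. The hard models in (b) are not random utility models. For those, sampling a bounded number of rankings already gives a good approximation at fixed $k$ (cf. Chierichetti et al. 2021). The proof is in Appendix D.

## 6 Extensions and Discussions

### 6.1 Nested Assortments

Booking limits produce nested assortments. Here the conclusion of Theorem 1 fails almost as badly as possible, since equal weights always give $\Gamma\le\log n$.

**Proposition 1.** *Let $S=\{1,\dots,t\}$ with $t$ uniform on $\{1,\dots,n\}$. Some mixture of two rankings has $\Gamma\ge\log n-\log\log n-O(1)$, while one-layer GAsNs have arbitrarily small excess loss.*

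*Proof.* Let the customer choose the lowest index with probability $\epsilon=1/\log n$, and the highest otherwise. The entropy of this choice is at most $\log2$.

For MNL weights $v$, put $h_t=v_t/(v_1+\dots+v_t)$. Then $Q_v(1|\{1,\dots,t\})=\prod_{s=2}^t(1-h_s)$, so the cross-entropy is at least
$$\frac1n\sum_{t=2}^n\Big[(1-\epsilon)\log\frac1{h_t}+\epsilon(n-t+1)h_t\Big]\ge\frac{1-\epsilon}n\sum_{j=1}^{n-1}\big(1+\log(\epsilon j)\big).$$
Here we used $\log(1/h)+xh\ge1+\log x$. The right side is $\log n-\log\log n-O(1)$. Finally, the $n$ assortment vectors are linearly independent, so one layer can assign arbitrary nonnegative logits to each. ∎

### 6.2 Irregular Customers and Customer Features

Regularity cannot be dropped either. Let $n$ be prime and $k<n$, and take a deterministic choice rule on $k$-subsets of $\mathbb Z_n$ that commutes with rotations. Under the uniform design, symmetry and convexity in $\log w$ make equal weights optimal. Hence $\Gamma=\log k$.

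Customer features can be conditioned on. Suppose that, given the features, the model is regular and the design is log-concave. Then Theorem 1 gives utilities that depend only on the customer and the product and lose less than one nat. This bounds the value of the assortment effect, which Wang et al. identify as missing from earlier neural utility models.

## 7 Conclusion and Future Directions

We draw three conclusions for regular customers. First, under log-concave designs a neural choice model can gain up to one nat over the MNL, and no more. Second, the limit depends on the design: it is $1.0462\ldots$ for uniform sizes and nearly $\log n$ for nested assortments. Third, the worst-case loss of larger models falls only as the reciprocal of the exponent of their size.

Two questions remain open.

- **Exact constants in the hierarchy.** Theorem 4 determines the rate up to an absolute factor. We do not know the constant even for $r=2$, which corresponds to the $O(n^2)$ parameters used by Wang et al.
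- **Revenue.** Our bounds are averages over the design and say nothing about one optimized assortment. It would be useful to know when a small logit gap implies a small revenue loss.

## A Proof for Subsection 4.1

For a distribution $\nu$ on $d$-element sets, let $\nu^\downarrow$ be the law obtained by deleting a uniformly random element.

**Lemma 1.** *If $\mu$ is strongly log-concave on $d$-element sets and $\nu\ll\mu$, then*
$$\mathrm{KL}(\nu^\downarrow\|\mu^\downarrow)\le(1-1/d)\,\mathrm{KL}(\nu\|\mu).$$

*Proof.* The case $d=1$ is trivial. For $d\ge2$ this is Lemma 11 in the arXiv version of Cryan et al. (2021). ∎

**Proof for Theorem 1.** Put $D=\mathbb E\log(P(I|S)/w_I)$. Since $\mathbb E\,w(S)=\sum_i\pi_i=1$, Jensen's inequality gives
$$\mathcal E(Q_w)=D+\mathbb E\log w(S)\le D.$$
It remains to bound $D$, and we may assume $\Delta<\infty$.

From now on, $S$ denotes the padded $k$-set of Definition 1 and $\mu$ its law. Set $P(i|T)=P(i|T\cap\mathcal N)$, with value zero if $T$ contains no element of $\mathcal N$. This leaves $D$ and $\Delta$ unchanged, and $\sum_iP(i|T)\le1$ for every $T$.

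For a $(k-1)$-set $T$, define $\sigma(T)=\sum_{j\notin T}\mu(T\cup\{j\})$. When $\sigma(T)>0$, define
$$\bar P(i|T)=\frac1{\sigma(T)}\sum_{j\notin T}\mu(T\cup\{j\})\,P(i|T\cup\{j\}),\qquad i\in T.$$
Note that $\sum_T\sigma(T)=k$. Now let $T$ be obtained from $S$ by deleting a uniform element of $S\setminus\{I\}$. The pair $(T,I)$ takes the value $(T,i)$ with probability $\sigma(T)\bar P(i|T)/(k-1)$.

Fix $i$ with $\pi_i>0$. Let $\mu_i$ and $\nu_i$ be the laws of $S\setminus\{i\}$ given $i\in S$ and given $I=i$, respectively. The generating polynomial of $\mu_i$ is a multiple of a partial derivative of that of $\mu$, so $\mu_i$ is strongly log-concave. The density of $\nu_i$ with respect to $\mu_i$ is $P(i|S)/w_i$. The density of $\nu_i^\downarrow$ with respect to $\mu_i^\downarrow$ is $\bar P(i|T)/w_i$.

Apply Lemma 1 with $d=k-1$ and average with weights $\pi_i$. This gives
$$\mathbb E\log\frac{\bar P(I|T)}{w_I}\le\Big(1-\frac1{k-1}\Big)D.$$
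Rearranging,
$$D\le(k-1)\,\mathbb E\log\frac{P(I|S)}{\bar P(I|T)}=\Delta+(k-1)\,\mathbb E\log\frac{P(I|T)}{\bar P(I|T)}.$$
Finally,
$$\mathbb E\,\frac{P(I|T)}{\bar P(I|T)}\le\sum_T\frac{\sigma(T)}{k-1}\sum_{i\in T}P(i|T)\le\frac k{k-1}.$$
By Jensen's inequality, $D\le\Delta+c_k$. ∎

## B Proof for Subsection 4.2

**Proof for Theorem 2.** Arrange $n=Kd$ products in $K$ lines, each with tiers $1,\dots,d$. The customer starts at tier 1 of a uniform line and moves down it until she finds an offered product. If she finds none, she restarts on a fresh uniform line. This is a Markov chain choice model. Call the first offered product of a line its *leader*. The customer's choice is uniform over the leaders.

Write $j\prec i$ if $j$ precedes $i$ in the same line, and consider the one-layer network
$$z_i=\Big(M-M\sum_{j\prec i}\mathbf 1\{j\in S\}\Big)^+.$$
It gives logit $M$ to the leaders and $0$ to the other offered products. Its excess loss tends to zero as $M\to\infty$.

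The MNL loss is convex in the log-weights and invariant under permutations of the lines. So it suffices to consider weights $v_t$ that depend only on the tier, normalized by $\sum_tv_t=1$. Let $N_t$ count the offered products in tier $t$, and let $F_t$ count the leaders in tier $t$.

The entropy of $P(\cdot|S)$ is at most $\log K$. Also $v(S)\ge\min_tN_t$, and tier $t$ is chosen with probability at least $F_t/K$. Therefore
$$\mathrm{KL}\big(P(\cdot|S)\|Q_v(\cdot|S)\big)\ge\log\frac{\min_tN_t}K+\sum_t\frac{F_t}K\log\frac1{v_t}.$$
Use this on the event $G=\{\min_tN_t>\theta K\}$, and use nonnegativity elsewhere. Put $\phi_t=\mathbb E[F_t/K;G]$ and $\phi=\sum_t\phi_t$. Minimizing over $v$ gives
$$\Gamma\ge\mathbb E\Big[\log\frac{\min_tN_t}K;G\Big]+\sum_{t=1}^d\phi_t\log\frac\phi{\phi_t}. \tag{2}$$

Let $K\to\infty$ with $d$ fixed. Given $|S|$, the indicators in any two lines are asymptotically independent Bernoulli variables with mean $|S|/n$, uniformly in $|S|$. By Chebyshev's inequality, $(N_t/K,F_t/K)_{t\le d}$ converges in distribution to $(p,p(1-p)^{t-1})_{t\le d}$.

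Suppose $\theta>0$ is not an atom of $p$. Then the first term of (2) tends to $\mathbb E[\log p;p>\theta]$, and $\phi_t$ tends to $\mathbb E[p(1-p)^{t-1};p>\theta]$. Letting $\theta\to0$ and then $d\to\infty$ proves the claim. ∎

## C Proof for Subsection 4.3

Write $\varphi(x)=x\log(1/x)$ and $\mathrm{Ent}(f)=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. The functional $\mathrm{Ent}$ is convex, and $\mathrm{Ent}(\mathbf 1_A)=\varphi(\mathbb P(A))$. We first construct a dual function.

**Lemma 2.** *There is a nonincreasing $\psi$ on $(0,1)$ such that, for all real $t\ge1$,*
$$\int_0^1p(1-p)^{t-1}\psi(p)\,dp=\varphi\Big(\frac1{t(t+1)}\Big).$$
*Moreover, $\psi$ is integrable and $\int_0^1\psi=\Lambda+1$.*

*Proof.* For $y>0$, let $\rho(p,y)=(1-(1-p)e^y)^+/p$. This lies in $[0,1]$ and is nondecreasing in $p$. Direct integration gives
$$\int_0^1p(1-p)^{t-1}\rho(p,y)\,dp=\frac{e^{-ty}}{t(t+1)}. \tag{3}$$
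Define the nonincreasing function
$$\psi(p)=\int_0^\infty\big[2e^{-y}-(1+e^{-y})\rho(p,y)\big]\frac{dy}y.$$
In absolute value the bracket is at most $(1-e^{-y})+2(1-\rho)$, and also at most $2e^{-y}+2\rho$. Use the first bound for $y\le1$ and the second for $y>1$. By (3) with $t=1$, the double integral against $p\,dp$ converges absolutely. Fubini's theorem and Frullani's integral now give
$$\int_0^1p(1-p)^{t-1}\psi\,dp=\frac1{t(t+1)}\int_0^\infty\frac{2e^{-y}-e^{-ty}-e^{-(t+1)y}}y\,dy=\frac{\log(t(t+1))}{t(t+1)}.$$
The negative part of $\psi$ is integrable, because $\psi$ is nonincreasing and $\int p|\psi|<\infty$. Summing over integers $t$ gives the last claim by monotone convergence. ∎

Now draw $p$ uniformly from $(0,1)$ and offer each of the $n$ products independently with probability $p$. The number offered is uniform on $\{0,\dots,n\}$. Let $f_i(S)=P(i|S)$, which is zero if $i\notin S$. Let $\beta(p)=\sum_{i=1}^n\mathbb E[f_i\mid p]$.

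**Lemma 3.** *For regular $P$, with or without an additional permanent no-purchase option,*
$$\sum_{i=1}^n\mathrm{Ent}(f_i)\le\int_0^1\beta(p)\psi(p)\,dp.$$

*Proof.* Fix $i$ and $y\in(0,1)$ such that $\{f_i>y\}$ is nonempty. Write $\mathbb P(f_i>y\mid p)=p\,u(p)$. By regularity, $u(p)$ is the probability of a decreasing event in the other coordinates.

For an increasing event $A$ on finitely many independent Bernoulli($q$) variables, $\log\mathbb P_q(A)/\log q$ is nonincreasing in $q$ (Grimmett 1999, Theorem 2.38). Taking $q=1-p$ shows that $\log u(p)/\log(1-p)$ is nondecreasing in $p$.

Since $0<\mathbb P(f_i>y)\le1/2$, there is a real $t\ge1$ with $\mathbb P(f_i>y)=1/(t(t+1))$. The function $p\,u(p)-p(1-p)^{t-1}$ has integral zero. It is nonnegative up to some point and nonpositive afterwards. Since $\psi$ is nonincreasing,
$$\int_0^1p\,u(p)\psi(p)\,dp\ge\int_0^1p(1-p)^{t-1}\psi(p)\,dp=\varphi\big(\mathbb P(f_i>y)\big).$$
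By convexity, $\mathrm{Ent}(f_i)\le\int_0^1\varphi(\mathbb P(f_i>y))\,dy$. Integrate the last display over $y$ and sum over $i$. ∎

**Proof for Theorem 3.** Use the weights $v_i=\mathbb Ef_i$.

(a) Put $N=n+1$. The design is the one above, conditioned on $S\ne\emptyset$. Hence
$$\frac nN\,\mathcal E(Q_v)=\sum_i\mathrm{Ent}(f_i)+\mathbb E[\log v(S);S\ne\emptyset].$$
Here $\beta(p)=\sum_{t=1}^np(1-p)^{t-1}$. By convexity of $\log(1/y)$,
$$\varphi\Big(\frac1{t(t+1)}\Big)\ge\int_{1/(t+1)}^{1/t}2\log\frac1y\,dy.$$
Summing this over $t\ge N$ and using Lemmas 2 and 3,
$$\sum_i\mathrm{Ent}(f_i)\le\sum_{t=1}^n\varphi\Big(\frac1{t(t+1)}\Big)\le\Lambda+1-\frac{2+2\log N}N.$$
Given $|S|=s$, the mean of $v(S)$ is $s/N$. By Jensen's inequality and $N!\le eN^{N+1/2}e^{-N}$,
$$\mathbb E[\log v(S);S\ne\emptyset]\le\frac1N\log\frac{N!}{N^N}\le-1+\frac{1+\frac12\log N}N.$$
The two bounds sum to $\Lambda-(1+\frac32\log N)/N\le\Lambda n/N$, which proves the upper bound. Sharpness is Theorem 2 with $p$ uniform, for which $\tau_t=1/(t(t+1))$ and $\mathbb E\log p=-1$.

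(b) Let $v_0$ be the no-purchase share. The case $v_0=1$ is trivial. We have $\mathcal E(Q_v)=\sum_{i=0}^n\mathrm{Ent}(f_i)+\mathbb E\log v(S)$ and $\mathrm{Ent}(f_0)\le\varphi(v_0)$.

Regularity makes $\beta$ nondecreasing. Chebyshev's integral inequality then gives $\int\beta\psi\le(1-v_0)(\Lambda+1)$. Also, using $\varphi(v_0)\le1-v_0$,
$$\mathbb E\log v(S)\le\int_0^1\log\big(v_0+p(1-v_0)\big)\,dp=-1+\frac{\varphi(v_0)}{1-v_0}\le-1+\varphi(v_0)+v_0.$$
Altogether,
$$\mathcal E(Q_v)\le\Lambda+2\varphi(v_0)-\Lambda v_0\le\Lambda+2e^{-1-\Lambda/2}<3/2.\qquad∎$$

## D Proof for Section 5

### D.1 The Upper Bound

Below, $A$ and $B$ range over nonempty subsets of $[k]=\{1,\dots,k\}$, and $H$ is Shannon entropy.

**Lemma 4.** *Given $k$, $M_0$ and $\eta>0$, there is $M_1$ with the following property. Let $X_1,\dots,X_k$ be independent finite random variables. Let each $Y_A$ be a function of $X_A$ with at most $M_0$ values. Then there are functions $Z_A$ of $X_A$, with at most $M_1$ values, such that $Z_A$ determines $Y_A$ and*
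$$H(Z_A\mid Z_B:B\subsetneq A)-H(Z_A\mid Z_B:B\ne A,\ |B|\le|A|)\le\eta. \tag{4}$$

*Proof.* We prove the statement for sets of size at most $s$ by induction on $s$. Denote the resulting bound by $\Phi_s(M_0)\ge M_0$, taken nondecreasing. For $s=1$, take $Z_A=Y_A$ and use independence.

For $|A|=s\ge2$, set $Z_A=Y_A$. Let $h_A(M)$ be the minimum of $H(Y_A\mid U_B:B\subsetneq A)$ over functions $U_B$ of $X_B$ with at most $M$ values each. This is nonincreasing in $M$ and lies in $[0,\log M_0]$. Put
$$F(M)=\Phi_{s-1}\big(M_0M^{2^k}\big)^{2^k}.$$
Iterate $F$ starting from $1$. Within $2^k\log M_0/\eta+1$ steps we reach an $M$ with $h_A(M)-h_A(F(M))\le\eta$ for all $|A|=s$.

Append the minimizers $U_B$ for all these $A$ to the functions $Y_B$ with $|B|<s$, and apply the induction hypothesis. For $|A|=s$, the first entropy in (4) is then at most $h_A(M)$.

For the second entropy, condition further on $X_{[k]\setminus A}$, which does not change the law of $X_A$. Each $Z_B$ in the conditioning becomes a function of $X_{B\cap A}$, where $B\cap A\ne A$. Grouping these functions by $B\cap A$ gives at most $F(M)$ values per proper subset of $A$. So the second entropy is at least $h_A(F(M))$. ∎

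For a function of independent variables, let $\mathbb E_J$ and $\mathrm{Ent}_J$ act on the coordinates in $J$, with the others held fixed.

**Lemma 5.** *Let $g\ge0$ be a bounded function of finitely many independent variables. If the blocks $J_b$ cover every coordinate at least $r$ times, then $r\,\mathrm{Ent}(g)\le\sum_b\mathbb E\,\mathrm{Ent}_{J_b}(g)$.*

*Proof.* Order the coordinates. By the chain rule and convexity,
$$\mathbb E\,\mathrm{Ent}_J(g)=\sum_{e\in J}\mathbb E\,\mathrm{Ent}_e\big(\mathbb E_{\{e'\in J:\,e'<e\}}g\big)\ge\sum_{e\in J}\mathbb E\,\mathrm{Ent}_e\big(\mathbb E_{\{e':\,e'<e\}}g\big).$$
Equality holds when $J$ contains all coordinates. Sum over the blocks. ∎

The next lemma compresses a regular model to a colouring of $r$-tuples.

**Lemma 6.** *Given $r<k$ and $\epsilon>0$, there are $M$ and $U$ such that the following holds for all large $n$. For every regular $P$ there are a map $\chi:\mathcal N^r\to[M]$ and a model $Q$ with $\mathcal E(Q)\le c_k/r+\epsilon$ under uniform $k$-subsets. On $S=\{s_1<\dots<s_k\}$, the $k$ logits of $Q$ lie in $[0,U]$ and depend only on the array $\big(\chi(s_{a_1},\dots,s_{a_r})\big)_{a\in[k]^r}$.*

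*Proof.* **Discretization.** Let $X_1,\dots,X_k$ be independent and uniform on $\mathcal N$. For $a\in A$, put
$$P_A(a)=\frac{P(X_a\mid\{X_b:b\in A\})}{|\{b\in A:X_b=X_a\}|}.$$
Let $Y_A(a)$ be $P_A(a)$ rounded down to a multiple of $\eta$. Regularity gives
$$\sum_{a\in A}Y_A(a)\le1,\qquad Y_{[k]}(a)\le Y_{[k]\setminus\{b\}}(a)\quad(b\ne a). \tag{5}$$
Also $\sum_aY_{[k]}(a)\ge1-k\eta$. Take the functions $Z_A$ from Lemma 4.

**An idealized law.** Generate the $Z_A$ in order of increasing size. Draw each from its true conditional law given $(Z_B)_{B\subsetneq A}$, using an independent seed $\xi_A$. If the conditioning values have true probability zero, give $Z_A$ a new value and set $Y_A=0$. Call the resulting law $\tilde{\mathbb P}$.

Under $\tilde{\mathbb P}$, the variable $Z_A$ depends only on the seeds $\xi_B$ with $B\subseteq A$. Moreover (5) still holds: either $Y_{[k]}=0$, or the whole configuration has positive true probability.

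By the chain rule and (4), the divergence of the true law of $(Z_A)_A$ from the idealized law is at most $2^k\eta$. By Pinsker's inequality, their total variation distance is at most $\zeta=\sqrt{2^k\eta}$. Write $g_a=Y_{[k]}(a)$ and $\sigma=\tilde{\mathbb E}\sum_ag_a$. Then $1-k\eta-\zeta\le\sigma\le1$.

**The entropy bound.** Let $q_a$ be the conditional mean of $g_a$ given the seeds with $|A|\le r$. It is a function of $(Z_A)_{|A|\le r}$, which we set to zero on null configurations. Note that $\sum_aq_a\le1$.

Fix $a$ and condition on those seeds. For $b\ne a$, consider the block $J_b=\{A:|A|>r,\ b\in A\}$. These blocks cover each remaining seed at least $r$ times.

The variable $g_a^b=Y_{[k]\setminus\{b\}}(a)$ does not depend on the seeds in $J_b$, and $g_a\le g_a^b$. Recall that $\mathrm{Ent}(g)\le\mathbb E[g\log(g/c)-g+c]$ for any constant $c\ge0$. Take $c=\lambda g_a^b$ with $\lambda=(k-1)/k$. This gives
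$$\tilde{\mathbb E}\,\mathrm{Ent}_{J_b}(g_a)\le\big(\log(1/\lambda)-1\big)\tilde{\mathbb E}g_a+\lambda\tilde{\mathbb E}g_a^b.$$
Apply Lemma 5, sum over $a$, and use $\sum_{a\ne b}g_a^b\le1$:
$$r\,\tilde{\mathbb E}\sum_ag_a\log\frac{g_a}{q_a}\le(k-1)\big(\log(1/\lambda)-1\big)\sigma+\lambda k\le c_k+(k-1)(1-\sigma). \tag{6}$$

**Return to the true law.** For $\gamma>0$, set $Q_a=(q_a+\gamma)/\sum_b(q_b+\gamma)$, so that $Q_a\ge(q_a+\gamma)/(1+k\gamma)$. Replacing $q_a$ by $Q_a$ raises the expectation in (6) by at most $k\gamma$.

The function $\sum_ay_a\log(y_a/Q_a)$ is bounded and uniformly continuous for $y\in[0,1]^k$ and $Q_a\in[\gamma/(1+k\gamma),1]$. So passing to the true law and undoing the rounding costs an amount that tends to zero with $\eta$, uniformly in $n$ and $P$. Choosing first $\gamma$ and then $\eta$ small gives
$$\mathbb E\,\mathrm{KL}(P_{[k]}\|Q)\le c_k/r+\epsilon/2.$$

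The $X_a$ are distinct with probability tending to one, and the divergence is nonnegative. Conditioning on distinctness therefore costs at most $\epsilon/2$ for large $n$. Averaging the predictions over the $k!$ orderings of $S$ does not increase the loss, by convexity.

Finally, let $\chi(x_1,\dots,x_r)$ list the values of $Z_A$ at $(x_1,\dots,x_{|A|})$ for all $|A|\le r$. Take $U=\log((1+k\gamma)/\gamma)$ and the logits $U+\log Q(i|S)$. ∎

**Proof for Theorem 4(a).** For $r\ge2$ we realize the model of Lemma 6 as a GAsN. The conjunction of $d$ binary signals $x_1,\dots,x_d$ is $(\sum_jx_j-d+1)^+$. The layers are as follows.

1. Compute $(|S\cap\{1,\dots,i\}|-a)^+$ for $i\le n$ and $0\le a\le k$. Each indicator $e_{a,i}=\mathbf 1\{s_a=i\}$ is a linear combination of at most four of these units.
2. Compute the conjunction of $e_{a_1,i_1},\dots,e_{a_r,i_r}$ for every $a\in[k]^r$ and $i\in\mathcal N^r$. Sums of these units indicate the colour of each entry of the array. Also output each $e_{a,i}$.
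3. Compute the indicator of each of the $M^{k^r}$ possible arrays, and copy each $e_{a,i}$. The logit $u_a$ of $s_a$ is linear in these indicators.
4. Compute $(u_a-U+Ue_{a,i})^+=u_ae_{a,i}$.
5. Sum over $a$ to obtain the logit of product $i$.

The first layer has $O(n^2)$ nonzero parameters, and the others have $O(n^r)$. For $r=1$, use instead Corollary 1(a) with a large constant $\bar b$.

In both cases, round the logits to a fixed fine grid. This leaves $\exp(O(n^r))$ networks, and the best of them has excess loss at most $c_k/r+2\epsilon$. Their losses are uniformly bounded. By Hoeffding's inequality and a union bound, maximum likelihood adds $O(\sqrt{n^r/n^\alpha})=o(1)$ in expectation. Since $c_k<1$, a small $\epsilon$ completes the proof. ∎

### D.2 The Lower Bound

Put $\delta=1/(14r)$. Designate $\lfloor rn/k\rfloor$ products as *anchors*, forming a set $\mathcal A$. Among the other products, choose disjoint classes $\mathcal B_t$ of size $\lfloor n/k\rfloor$ for $t=r,\dots,4r-1$. Attach a bit $\xi_{i,A}$ to each $i\in\mathcal B_t$ and each $t$-subset $A$ of $\mathcal A$.

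For any assortment $S$, let $a=|S\cap\mathcal A|$ and $b_t=|S\cap\mathcal B_t|$. For $i\in S\cap\mathcal B_t$, set
$$x_i=\begin{cases}1,&a<t,\\ \xi_{i,S\cap\mathcal A},&a=t,\\0,&a>t,\end{cases}\qquad f_i=\begin{cases}\delta(1+x_i),&b_t=1,\\2\delta/b_t,&b_t\ge2.\end{cases}$$
Set $f_i=0$ for all other products, so that $F=\sum_if_i\le6r\delta=3/7$. The model $P_\xi$ gives probability $f_i$ to product $i$. It divides the remainder $1-F$ equally among the offered anchors. If there are none, it divides the remainder equally among all offered products.

**Lemma 7.** *$P_\xi$ is regular for every $\xi$.*

*Proof.* Adding a non-anchor does not increase any existing $f_i$ and does not decrease $F$. So no existing choice probability rises.

Adding an anchor does not increase any $f_i$. If $a=0$, the existing products also lose their share of the remainder. Suppose $a\ge1$. Only the classes $t=a$ and $t=a+1$ can be affected. So $F$ falls by at most $2\delta$, and it falls only if $a<4r$. In that case $2\delta=1/(7r)\le(1-F)/a$. The new share of each anchor is therefore at most
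$$\frac{(1-F)(1+1/a)}{a+1}=\frac{1-F}a.\qquad∎$$

**Proof for Theorem 4(b).** Draw the bits independently and uniformly, and write $\mathrm{MI}$ for mutual information. In both cases of the theorem,
$$\sum_e\mathrm{MI}(\hat Q;\xi_e)\le\mathrm{MI}(\hat Q;\xi)\le n^\alpha\log k. \tag{7}$$
The first inequality uses independence of the bits. For transactions, the second holds because the assortments are independent of $\xi$ and each choice has $k$ possible values.

Let $G$ be the event that $r\le a<4r$ and $b_a=1$. As $n\to\infty$, the law of $a$ tends to $\mathrm{Bin}(k,r/k)$. A binomial with integer mean has that mean as its median (Kaas and Buhrman 1980). Together with Markov's inequality, this gives $\mathbb P(r\le a<4r)\ge1/4-o(1)$. Given $a=t$, the probability that $b_t=1$ tends to
$$\frac{k-t}{k-r}\Big(1-\frac1{k-r}\Big)^{k-t-1}\ge\frac1{2e}.$$
Hence $\mathbb P(G)\ge1/(8e)-o(1)$.

Fix $S\in G$, and let $i$ be its unique product in $\mathcal B_a$. The distribution $P_\xi(\cdot|S)$ depends on a single bit, indexed by $e(S)=(i,S\cap\mathcal A)$. That bit decides whether $i$ has probability $\delta$ or $2\delta$. For a fresh choice $C$ from $S$,
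$$\mathrm{MI}(C;\xi_{e(S)})=\sum_{j\in S}\mathrm{Ent}\big(P_\xi(j|S)\big)\ge\delta\Big(\log2-\frac32\log\frac32\Big)\ge\frac\delta{12}.$$
Given this bit, $C$ is independent of $\hat Q$. Therefore
$$\mathbb E\,\mathrm{KL}\big(P_\xi(\cdot|S)\|\hat Q(\cdot|S)\big)\ge\mathrm{MI}(C;\xi_{e(S)}\mid\hat Q)\ge\frac\delta{12}-\mathrm{MI}(\hat Q;\xi_{e(S)}).$$

Each bit index names at least $r+1$ products, so it equals $e(S)$ with probability at most $(k/n)^{r+1}$. Average over $S$, using (7) on $G$ and nonnegativity off $G$:
$$\mathbb E\,\mathcal E(\hat Q)\ge\frac{\delta}{96e}-o(1)-\Big(\frac kn\Big)^{r+1}n^\alpha\log k.$$
Since $\alpha<r+1$ and $96e\cdot14<4000$, the right side exceeds $1/(4000r)$ for large $n$. Some value of $\xi$ attains at least this average. ∎
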